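# Robust Λ-quantiles and unions of level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Liu showed that the worst-case and best-case $\Lambda$-quantiles over an uncertainty set are, under suitable conditions, the $\Lambda$-quantiles of its extremal distributions. We give a short, self-contained proof of all eight identities in their theorem. The set that defines the $\Lambda$-quantile of an extremal distribution is the union of the corresponding sets for the individual models. Four identities follow by taking the supremum or infimum of this union, and for decreasing $\Lambda$ the other four are the same identities written differently. We also note that attainability is unnecessary when $\Lambda$ is strictly decreasing.

**Key-words:** $\Lambda$-quantiles; Model uncertainty; Extremal distributions; Level sets; Attainability.

## 1 Introduction

When a loss distribution is known only to lie in a set $\mathcal M$, a risk measure is commonly replaced by its largest or smallest value over $\mathcal M$. Alternatively, one can first merge the models into a single envelope and then evaluate the risk once. Mao et al. (2022) studied when these two procedures agree, with quantiles as a leading example.

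The $\Lambda$-quantiles of Frittelli et al. (2014) let the probability level depend on the size of the loss. Bellini and Peri (2022) distinguished four versions, so there are eight robust values to consider. Theorem 1 of Han and Liu (2026) expresses all eight through the pointwise infimum and supremum of $\mathcal M$, and theirs is the only proof of the full statement that we know. It treats the identities one at a time and splits each into two inequalities. For the harder inequality it distinguishes whether the quantile is $-\infty$, $+\infty$ or finite, subdivides the finite case, and uses approximating sequences. The identities for decreasing $\Lambda$ then rest on a result of Bellini and Peri (2022).

Several related results are known. The closest in method is that of Chambers et al. (2025, Theorem 1 and Example 4). They write a $\Lambda$-quantile with decreasing $\Lambda$ as $\sup_x\psi(x,F(x))$ for an auxiliary function $\psi$. Exchanging this supremum with a maximum gives the worst-case identity for two compactly supported distributions. Liu and Schied (2025, Proposition 2) obtain analogues of two of the eight identities for capacities and monotone $\Lambda$; our comparison with that result concerns its statement only. Bellini and Liebrich (2026, Proposition 4.1) fix the distribution and take an infimum over $\Lambda$, again arguing by two inequalities with a separate case at $-\infty$.

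In this note, we compare the sets that define the quantiles before taking any supremum or infimum. The theorem is due to Han and Liu, and the exchange of suprema is a standard device, used in this setting by Chambers et al. Our contribution is to observe that this exchange, applied directly to the defining sets, proves the whole theorem. The proof needs no sequences, auxiliary functions, cases for infinite values or cited results.

Section 2 fixes the notation. Section 3 proves the theorem and then discusses attainability. Section 4 gives an illustration, and Section 5 concludes.

## 2 Notation and preliminaries

Monotonicity is meant in the weak sense unless we say "strictly". Suprema and infima are taken in $[-\infty,\infty]$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. We write $\{f<\Lambda\}$ for $\{x\in\mathbb R:f(x)<\Lambda(x)\}$, and similarly for other relations.

**Definition 1.** Let $\Lambda:\mathbb R\to[0,1]$, and let $f:\mathbb R\to[0,1]$ be increasing. The four $\Lambda$-quantiles of $f$ are

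$$
\begin{aligned}
\tilde q_\Lambda^-(f)&=\sup\{f<\Lambda\}, &\qquad q_\Lambda^+(f)&=\inf\{f>\Lambda\},\\
\tilde q_\Lambda^+(f)&=\sup\{f\le\Lambda\}, & q_\Lambda^-(f)&=\inf\{f\ge\Lambda\}.
\end{aligned}
$$

Throughout, $\mathcal M$ is a nonempty set of increasing functions from $\mathbb R$ to $[0,1]$. Han and Liu consider the case where its members are distribution functions.

**Definition 2.** The *extremal distributions* of $\mathcal M$ are the increasing functions

$$
F_{\mathcal M}^-(x)=\inf_{F\in\mathcal M}F(x),\qquad F_{\mathcal M}^+(x)=\sup_{F\in\mathcal M}F(x),\qquad x\in\mathbb R.
$$

We call $F_{\mathcal M}^-$ *attainable* if the infimum is a minimum for every $x$, and $F_{\mathcal M}^+$ *attainable* if the supremum is a maximum for every $x$.

## 3 Robust Λ-quantiles

**Theorem 1** (Han and Liu, 2026). *Let $\Lambda:\mathbb R\to[0,1]$ be arbitrary.*

*(i) We have*

$$
\sup_{F\in\mathcal M}\tilde q_\Lambda^-(F)=\tilde q_\Lambda^-(F_{\mathcal M}^-),\qquad
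\inf_{F\in\mathcal M}q_\Lambda^+(F)=q_\Lambda^+(F_{\mathcal M}^+).
$$

*(ii) Each of the following identities holds if the extremal distribution appearing in it is attainable:*

$$
\sup_{F\in\mathcal M}\tilde q_\Lambda^+(F)=\tilde q_\Lambda^+(F_{\mathcal M}^-),\qquad
\inf_{F\in\mathcal M}q_\Lambda^-(F)=q_\Lambda^-(F_{\mathcal M}^+).
$$

*(iii) If $\Lambda$ is decreasing, then (i) and (ii) also hold with $q_\Lambda^-$ and $\tilde q_\Lambda^-$ interchanged, and with $q_\Lambda^+$ and $\tilde q_\Lambda^+$ interchanged.*

*Proof.* Cases (i) and (ii). The infimum of a family of numbers is less than $c$ exactly when some member is less than $c$. The symmetric statement holds for suprema. With $c=\Lambda(x)$, this gives

$$
\{F_{\mathcal M}^-<\Lambda\}=\bigcup_{F\in\mathcal M}\{F<\Lambda\},\qquad
\{F_{\mathcal M}^+>\Lambda\}=\bigcup_{F\in\mathcal M}\{F>\Lambda\}. \tag{1}
$$

For a minimum or a maximum the same is true of weak inequalities. Under the respective attainability assumption, therefore,

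$$
\{F_{\mathcal M}^-\le\Lambda\}=\bigcup_{F\in\mathcal M}\{F\le\Lambda\},\qquad
\{F_{\mathcal M}^+\ge\Lambda\}=\bigcup_{F\in\mathcal M}\{F\ge\Lambda\}. \tag{2}
$$

For any sets $A_i\subseteq\mathbb R$ we have $\sup\bigcup_iA_i=\sup_i\sup A_i$, since $\bigcup_iA_i$ and the family $(\sup A_i)_i$ have the same upper bounds in $[-\infty,\infty]$. The same holds for infima. Taking suprema in the left-hand equations of (1) and (2), and infima in the right-hand ones, gives (i) and (ii).

Case (iii). Let $f:\mathbb R\to[0,1]$ be increasing. Then $f-\Lambda$ is increasing, so each of $\{f<\Lambda\}$ and $\{f\le\Lambda\}$ lies to the left of its complement. If a set $A\subseteq\mathbb R$ lies to the left of $A^c$, then $\sup A\le\inf A^c$. Equality holds because a real number strictly between the two would belong to neither set. Thus

$$
\tilde q_\Lambda^-(f)=q_\Lambda^-(f),\qquad \tilde q_\Lambda^+(f)=q_\Lambda^+(f). \tag{3}
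$$

Applying (3) to $F_{\mathcal M}^-$, $F_{\mathcal M}^+$ and each $F\in\mathcal M$ turns (i) and (ii) into (iii). $\square$

This completes the proof of the theorem; the rest of the note records by-products. The identities (3) are known for distribution functions (Bellini and Peri, 2022). The argument above also covers the extremal distributions, which need not be distribution functions.

The proof applies to two of the related results in Section 1. For a capacity $w$ and a random variable $X$, the function $x\mapsto1-w(X>x)$ is increasing. Applying (iii) to a family of such functions, with $1-\Lambda$ in place of $\Lambda$, gives Proposition 2 of Liu and Schied (2025). Likewise, we have $\{F>\inf_i\Lambda_i\}=\bigcup_i\{F>\Lambda_i\}$, and the same holds with $\ge$ for finite families. Taking infima gives Proposition 4.1 of Bellini and Liebrich (2026).

In view of (1), the equations in (2) can fail only at points where the extremal distribution equals $\Lambda$. For decreasing $\Lambda$, a single such point does no harm.

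**Proposition 1.** *Let $\Lambda$ be decreasing, and let $\rho$ be any of the four $\Lambda$-quantiles.*

*(i) If $\{F_{\mathcal M}^-=\Lambda\}$ has at most one point, then $\sup_{F\in\mathcal M}\rho(F)=\rho(F_{\mathcal M}^-)$.*

*(ii) If $\{F_{\mathcal M}^+=\Lambda\}$ has at most one point, then $\inf_{F\in\mathcal M}\rho(F)=\rho(F_{\mathcal M}^+)$.*

*In particular, if $\Lambda$ is strictly decreasing, all eight identities hold for every $\mathcal M$.*

*Proof.* Let $f:\mathbb R\to[0,1]$ be increasing, and suppose that $\{f=\Lambda\}$ has at most one point. The open interval $(\tilde q_\Lambda^-(f),q_\Lambda^+(f))$ is contained in $\{f=\Lambda\}$, so it is empty. Together with $q_\Lambda^-\le q_\Lambda^+$ and (3), this shows that the four $\Lambda$-quantiles of $f$ coincide.

Theorem 1(i) and the inclusions $\{F<\Lambda\}\subseteq\{F\le\Lambda\}\subseteq\{F_{\mathcal M}^-\le\Lambda\}$ give

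$$
\tilde q_\Lambda^-(F_{\mathcal M}^-)=\sup_{F\in\mathcal M}\tilde q_\Lambda^-(F)\le\sup_{F\in\mathcal M}\tilde q_\Lambda^+(F)\le\tilde q_\Lambda^+(F_{\mathcal M}^-).
$$

Similarly, $\{F>\Lambda\}\subseteq\{F\ge\Lambda\}\subseteq\{F_{\mathcal M}^+\ge\Lambda\}$ gives

$$
q_\Lambda^+(F_{\mathcal M}^+)=\inf_{F\in\mathcal M}q_\Lambda^+(F)\ge\inf_{F\in\mathcal M}q_\Lambda^-(F)\ge q_\Lambda^-(F_{\mathcal M}^+).
$$

The two ends of the first chain agree in case (i), and those of the second agree in case (ii). By (3), this covers all four choices of $\rho$. Finally, if $\Lambda$ is strictly decreasing, then $F_{\mathcal M}^\pm-\Lambda$ is strictly increasing and has at most one zero. $\square$

The condition on $\{F_{\mathcal M}^-=\Lambda\}$ cannot simply be dropped. In Example 3 of Han and Liu (2026), this set is $[0,1)$ and the worst-case identity for $\tilde q_\Lambda^+$ fails.

## 4 A specific uncertainty set

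Let $\mathcal M$ consist of the distributions with mean $m$ and variance at most $v^2$, where $v>0$, and write $a_+=\max(a,0)$. The sharp one-sided Chebyshev (Cantelli) bounds state that

$$
F_{\mathcal M}^-(x)=\frac{(x-m)_+^2}{v^2+(x-m)_+^2},\qquad
F_{\mathcal M}^+(x)=\frac{v^2}{v^2+(m-x)_+^2};
$$

see also Section 4.1 of Han and Liu (2026). Each function is strictly increasing on the set where its value lies in $(0,1)$. It therefore meets a decreasing $\Lambda:\mathbb R\to(0,1)$ at most once, and Proposition 1 gives all eight identities. For such $\Lambda$, this replaces the tightness and uniform integrability argument by which Han and Liu verify their attainability conditions.

## 5 Conclusion

The theorem of Han and Liu follows from the set identities (1) and (2), together with the monotonicity of $f-\Lambda$ when $\Lambda$ is decreasing. The proof also shows what each hypothesis does. Attainability permits weak inequalities in the defining sets, and a decreasing $\Lambda$ makes the supremum and infimum definitions agree.
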